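# Nearly Tight Query Complexity of Manifold Identification for Strongly Convex ℓ₁-Regularized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase methods for regularized learning first find a low-dimensional manifold containing the solution and then optimize on it. This paper determines, up to logarithmic factors, how many exact first-order queries this requires for $\ell_1$-regularized problems with a smooth, strongly convex loss. Let $\kappa$ be the condition number, let the solution have at most $s\le\sqrt\kappa$ nonzeros, and let $J=\log(1/\epsilon)/\log\kappa\ge2$. For $s$ and $\kappa$ above an absolute constant and dimension at least $s\kappa^{1/3}$, the answer is
$$sJ+(\kappa s)^{1/3}\min(s,J)^{2/3}.$$
This is the cost both of reaching relative accuracy $\epsilon$ and of identifying the support when the nonzeros have relative size at least $3\epsilon$. The second term never exceeds $s\kappa^{1/3}$, whereas the standard bound for accelerated methods is $\sqrt\kappa$ queries for every digit of accuracy. The upper bound is deterministic, needs no nondegeneracy condition, and extends to group-sparse and low-rank solutions. The lower bound holds for randomized algorithms. Only queries are counted, not arithmetic.

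## 1. Introduction

A nonsmooth regularizer tends to place the solution of a learning problem on a manifold of small dimension. Lee & Wright (2011), building on Hare & Lewis (2004), showed that regularized dual averaging finds this manifold with high probability at a nondegenerate strong minimizer. They proposed switching to a faster method on the manifold once it appears to have been found. The hope behind this strategy is that the full space is paid for only during identification, after which the cost depends on the intrinsic dimension. We ask how far this hope can be realized by any algorithm.

Later work has mostly studied when particular algorithms identify. Duchi & Ruan (2021) proved almost sure identification of active constraints for a variant of dual averaging. For exact gradients and condition number $\kappa$, Nutini et al. (2019) and Sun et al. (2019) bounded the identification time by $\kappa$, or $\sqrt\kappa$ with acceleration, times the logarithm of an inverse nondegeneracy margin. Díaz et al. (2026) gave finite-time bounds for degenerate problems. Thresholding an accurate point also removes the need for nondegeneracy (Facchinei et al., 1998; Xia et al., 2026).

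In these analyses, structure does not shorten the approach to the solution. The general bounds for reaching accuracy $\epsilon$ in $\mathbb R^n$ are about $\sqrt\kappa\log(1/\epsilon)$ queries by acceleration (Nesterov, 2013) and $n\log(1/\epsilon)$ by cutting planes (Nemirovski & Yudin, 1983). Restricted conditioning gives better rates (Agarwal et al., 2012), but it is a further assumption on the loss.

In this paper, we find the query complexity when the solution is known to have at most $s$ nonzeros. Define
$$J:=\frac{\log(1/\epsilon)}{\log\kappa},\qquad \bar s:=\min(s,\sqrt\kappa),\qquad T:=\bar sJ+(\kappa\bar s)^{1/3}\min(\bar s,J)^{2/3}. \tag{1}$$
For smooth, strongly convex losses and $J\ge2$, we show that $O(T\log^2\kappa\,\log^{1/3}n)$ queries suffice (Corollary 1). With $\ell_1$-regularization, $\Omega(T)$ queries are necessary when $s$ and $\kappa$ exceed an absolute constant and $n\ge\bar s\kappa^{1/3}$ (Theorem 3).

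The two terms of $T$ correspond to the two phases. The first is needed even if the algorithm is given $s$ coordinates that contain the support. The second is the price of finding the support, and it stops growing with the accuracy once $J\ge\bar s$. Up to logarithmic factors, sparsity improves on acceleration exactly when $s$ is below $\sqrt\kappa$.

The algorithm combines the accelerated level step of Lan (2015) with a cutting-plane argument in which volume is replaced by the Wills functional (McMullen, 1991; Vitale, 1996). This functional reflects both dimension and Gaussian width (see Mourtada, 2023). That lets us *add* the costs of the known and unknown directions. Centroids of enlarged bodies were used for cutting planes by Gollapudi et al. (2021). Our lower bound uses locally smoothed maxima, as in Guzmán & Nemirovski (2015). It also uses nested scales, as in Nemirovski & Yudin (1983), to whom the first term of (1) is essentially due for deterministic minimization in dimension $s$.

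A close relative of our problem is the question of Guzmán (2015), whether a small feasible set such as the $\ell_1$ ball permits faster rates under Euclidean regularity. We recall 2026 preprints of Martínez-Rubio, Guzmán and coauthors that answer it by following stable centers of nested convex sets. We have not checked their statements and use none of them. Restarting a $1/t^3$ rate on the $\ell_1$ ball would give the sparse case of our preliminary Theorem 1 up to logarithms, so we do not claim the exponent $1/3$ at a single scale as new. Such a bound pays $(\kappa s)^{1/3}$ at every scale. Our contributions are the additive bound of Theorem 2 and the matching lower bound of Theorem 3.

### 1.1. Notations

The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), with unit ball $\mathbb B$. Projection onto a closed convex set $K$ is written $\Pi_K$, and $\mathbf 1_S$ is the indicator vector of an index set $S$. The Gaussian width of a bounded set $K$ is $\omega(K):=\mathbb E\sup_{x\in K}\langle\zeta,x\rangle$, where $\zeta$ is standard normal. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

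## 2. Regularized Learning with a First-Order Oracle

We consider the problem
$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w), \tag{2}$$
where $n\ge2$, $f$ is convex, and $\Psi$ is a known closed proper convex function. A *query* at $w$ returns $f(w)$ and $\nabla f(w)$. For an empirical loss, this is one pass over the data. We write $w^*$ for the solution and $\phi^*$ for the optimal value.

### 2.1. Assumptions

The following conditions are in force throughout, with $L$, $\mu$ and $D$ known.

- **Lipschitz Property:** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.
- **Quadratic Growth:** $\phi(w)-\phi^*\ge\frac\mu2\|w-w^*\|^2$ for all $w$. This holds, for example, if $f$ is $\mu$-strongly convex. Decreasing $\mu$ if necessary, we take $\kappa:=L/\mu\ge4$.
- **Bounded Solution:** $\|w^*\|\le D$. Relative accuracy is measured against $D$.

**Definition 1.** *A point $w$ is $R$-accurate if $\phi(w)-\phi^*\le\mu R^2/2$. In that case $\|w-w^*\|\le R$.*

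Accuracy can be certified with one proximal gradient step,
$$w^+:=\arg\min_x\Big\{\langle\nabla f(w),x\rangle+\Psi(x)+\tfrac L2\|x-w\|^2\Big\}.$$

**Lemma 1.** *The point $0^+$ is $\sqrt\kappa D$-accurate. For every $w$, the point $w^+$ is $4\kappa\|w-w^+\|$-accurate. If $w$ is $R$-accurate, then $\|w-w^+\|\le R/\sqrt\kappa$.*

*Proof.* Lemma 2.3 of Beck & Teboulle (2009) states that for all $x$,
$$\phi(w^+)\le\phi(x)+\tfrac L2\big(\|x-w\|^2-\|x-w^+\|^2\big).$$
Taking $w=0$ and $x=w^*$ gives the first claim, and taking $x=w$ gives the third. The vector $v=L(w-w^+)-\nabla f(w)+\nabla f(w^+)$ lies in $\partial\phi(w^+)$ and has norm at most $2L\|w-w^+\|$. Convexity and quadratic growth give $\phi(w^+)-\phi^*\le2\|v\|^2/\mu$, which yields the second claim. □

### 2.2. A Potential for Convex Sets

For a nonempty compact convex set $K$ and $\eta>0$, the Wills functional at resolution $\eta$ is
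$$W_\eta(K):=(2\pi\eta^2)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\frac{\operatorname{dist}(x,K)^2}{2\eta^2}\Big)\,dx.$$
It is translation invariant, increasing in $K$, and equal to $1$ on singletons. Hence $W_\eta\ge1$. Let $c_\eta(K)$ be the mean of the probability density proportional to the integrand.

**Lemma 2.** *Let $K$ be nonempty, compact and convex.*

*(i) Suppose that $K=K_1+K_2$, where $K_1$ is a ball of radius $R$ in a subspace $E$ of dimension at most $d$, and $K_2\subset E^\perp$. Then*
$$\log W_\eta(K)\le d\log(1+R/\eta)+\omega(K_2)/\eta.$$

*(ii) If $K'\subset K$ is nonempty, compact and convex, and $\operatorname{dist}(c_\eta(K),K')>3\eta$, then $W_\eta(K')\le0.96\,W_\eta(K)$.*

*Proof.* By scaling, we take $\eta=1$ and drop the subscript.

(i) The integral factors over $E$ and $E^\perp$. Enclosing $K_1$ in a cube bounds the first factor by $(1+2R/\sqrt{2\pi})^d\le(1+R)^d$.

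The bound on the second factor is McMullen's inequality, whose short proof we include. Work in $E^\perp$. The function $\operatorname{dist}(x,tK_2)$ is jointly convex in $x$ and $t\ge0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log W(tK_2)$ is concave in $t$. It vanishes at $t=0$. Expanding the squared distance gives
$$W(tK_2)=\mathbb E\exp\sup_{z\in K_2}\big(t\langle\zeta,z\rangle-t^2\|z\|^2/2\big).$$
For $0<t\le1$ we therefore have $\log W(K_2)\le t^{-1}\log\mathbb E\exp(t\sup_{z\in K_2}\langle\zeta,z\rangle)$. The right side tends to $\omega(K_2)$ as $t\downarrow0$.

(ii) Put $V(x)=\operatorname{dist}(x,K)^2/2$. Let $X$ have density proportional to $e^{-V}$, with mean $c$, and let $Y=\Pi_KX$. Choose a unit vector $a$ with $\langle a,z-c\rangle\le-3$ for all $z\in K'$. Since $\nabla V=I-\Pi_K$ is $1$-Lipschitz, integration by parts gives
$$\mathbb E\langle a,X-Y\rangle^2=\mathbb E\big[(\partial_aV(X))^2\big]=\mathbb E\big[\partial_a^2V(X)\big]\le1.$$
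Thus $\mathbb P(\langle a,X-Y\rangle>2)\le1/4$.

A halfspace containing the mean of a log-concave density has probability at least $1/e$ (Lovász & Vempala, 2007), so $\mathbb P(\langle a,X-c\rangle\ge0)\ge1/e$. With probability at least $1/e-1/4$, we then have $\langle a,Y-c\rangle\ge-2$, and hence $\operatorname{dist}(Y,K')\ge1$.

Every $z\in K'\subset K$ satisfies $\|X-z\|^2\ge\|X-Y\|^2+\|Y-z\|^2$. Therefore
$$\frac{W(K')}{W(K)}\le\mathbb E\,e^{-\operatorname{dist}(Y,K')^2/2}\le1-\Big(\frac1e-\frac14\Big)\big(1-e^{-1/2}\big)<0.96.\qquad\square$$

### 2.3. Level Algorithm

Algorithm 1 maintains a set $K$ of candidate solutions. Each iteration that leaves $K$ nonempty either makes an accelerated step or reduces the potential of $K$.

**Algorithm 1** $\mathrm{Reduce}(u,R,K,b)$.

> **Input:** $u\in\operatorname{dom}\Psi$, $R>0$, a nonempty compact convex set $K$, an integer $b\ge1$.
>
> **Initialize:** $v=u$, $\alpha=1/b$, $\eta=(R/9)\sqrt{b/\kappa}$, $\Delta=\mu R^2/2$, $\theta=\phi(u)-\Delta/2$.
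>
> **Repeat** until $v$ has been updated $2b$ times:
>
> 1. Set $c\leftarrow c_\eta(K)$ and query at $y=(1-\alpha)v+\alpha c$.
> 2. Set $K\leftarrow\{x\in K: f(y)+\langle\nabla f(y),x-y\rangle+\Psi(x)\le\theta\}$.
> 3. If $K$ is empty, **return** $u$.
> 4. Set $x\leftarrow\Pi_Kc$. If $\|x-c\|\le3\eta$, update $v\leftarrow(1-\alpha)v+\alpha x$.
>
> **Return** $v$.

**Lemma 3.** *Algorithm 1 returns a point of $\operatorname{dom}\Psi$ after at most $2b+25\log W_\eta(K)+2$ queries, where $K$ is the input set. If $u$ is $R$-accurate and $w^*\in K$, the output is $0.9R$-accurate.*

*Proof.* By Lemma 2(ii), an iteration that neither updates $v$ nor empties $K$ decreases $\log W_\eta(K)$ by at least $1/25$. This quantity is nonnegative and never increases, which gives the query bound.

Consider an update $v'=(1-\alpha)v+\alpha x$, and let $l$ be the linearization of $f$ at $y$. Since $v'-y=\alpha(x-c)$, and $l+\Psi$ is convex and at most $\phi$, we have
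$$\phi(v')\le l(v')+\Psi(v')+\tfrac L2\alpha^2\|x-c\|^2\le(1-\alpha)\phi(v)+\alpha\theta+\tfrac92L\alpha^2\eta^2.$$
After $2b$ updates,
$$\phi(v)-\theta\le e^{-2}\Delta/2+\tfrac92L\alpha\eta^2\le\Delta/8+\Delta/9.$$
Hence $\phi(v)\le\phi(u)-\Delta/4$, which is at most $\phi^*+3\Delta/4$ when $u$ is $R$-accurate.

If instead $K$ contained $w^*$ and became empty, some linearization satisfied $\theta<l(w^*)+\Psi(w^*)\le\phi^*$. Then $\phi(u)-\phi^*<\Delta/2$. In both cases the claim follows from $3/4<0.9^2$. □

### 2.4. Query Bound for the Level Algorithm

Repeated calls give a first bound, valid for any kind of structure.

**Theorem 1.** *Suppose that $w^*$ lies in a known closed cone $C$, not necessarily convex, and put $\omega_C:=\omega((C-C)\cap\mathbb B)$. For $0<\epsilon<1$, an $\epsilon D$-accurate point can be found with $O\big((1+\kappa\omega_C^2)^{1/3}\log(\kappa/\epsilon)\big)$ queries.*

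*Proof.* Let $u$ be $R$-accurate and let $z$ be a point of $C$ nearest to $u$. Then $\|z-w^*\|\le2R$, so $w^*$ belongs to
$$K=z+2R\,\overline{\operatorname{conv}}\big((C-C)\cap\mathbb B\big).$$
Lemma 2(i) with $E=\{0\}$ gives $\log W_\eta(K)\le18\omega_C\sqrt{\kappa/b}$. With $b=\lceil(1+\kappa\omega_C^2)^{1/3}\rceil$, Lemma 3 replaces $R$ by $0.9R$ in $O(b)$ queries. Start from $u=0^+$ and $R=\sqrt\kappa D$, and repeat. □

This method searches for the whole structure again at each scale. We next remove that repeated cost.

## 3. Level Method with Manifold Identification

### 3.1. Manifolds

We treat three structures together. Each assigns a list of *magnitudes* to a point, and the sum of the magnitudes is a norm $\|\cdot\|_{\mathcal A}$.

| Structure | Magnitudes | $d$ | $\omega_0$ |
|---|---|---|---|
| Sparse vectors | absolute entries | $s$ | $\sqrt{2\log 2n}$ |
| Disjoint groups of size at most $g$ | group norms | $sg$ | $\sqrt g+\sqrt{2\log n}$ |
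| $n_1\times n_2$ matrices | singular values | $s(n_1+n_2-s)$ | $\sqrt{n_1}+\sqrt{n_2}$ |

We assume that $w^*$ has at most $s$ nonzero magnitudes, denoted by $\sigma_i$. The integer $s\ge1$ is known and does not exceed the length of the list. The *optimal manifold* $\mathcal M$ consists of the points with the same support, nonzero groups, or rank as $w^*$. Its dimension is at most $d$. The number $\omega_0$ is the standard upper bound on the Gaussian width of the unit ball of $\|\cdot\|_{\mathcal A}$. Typically $\Psi=\lambda\|\cdot\|_{\mathcal A}$, but this is not required.

A point $u$ suggests a subspace $E(u)$ of dimension at most $d$. For vectors, it is spanned by the coordinates of the $s$ largest entries or groups of $u$. For matrices, it is the set of all $UA+BV^T$, where $U$ and $V$ hold $s$ leading left and right singular vectors of $u$.

The next lemma shows that, at accuracy $R$, the part of $w^*$ outside $E(u)$ comes mainly from magnitudes comparable to $R$.

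**Lemma 4.** *If $\|u-w^*\|\le R$ and $E=E(u)$, there are numbers $t_i\ge0$ such that*
$$\|\Pi_{E^\perp}w^*\|_{\mathcal A}\le\sum_it_i,\qquad t_i\le\min\Big(\sigma_i,\frac{4R^2}{\sigma_i}\Big),\qquad\sum_it_i^2\le4R^2.$$

*Proof.* Regard entries as groups of size one. Put $t_i=\sigma_i$ if the nonzero group $i$ of $w^*$ is not selected, and $t_i=0$ otherwise. The unselected nonzero groups $i$ can be matched to distinct selected groups $i'$ on which $w^*$ vanishes. Since $\|u_i\|\le\|u_{i'}\|$,
$$t_i\le\|w_i^*-u_i\|+\|u_{i'}-w_{i'}^*\|.$$
Thus $\sum_it_i^2\le2R^2$. The remaining bound follows from $t_i\sigma_i=t_i^2$.

For matrices, let $w^*=\sum_i\sigma_ip_iq_i^T$ be a singular value decomposition, and put $P=I-UU^T$ and $Q=I-VV^T$. The Eckart–Young theorem gives $\|Pu\|\le\|u-w^*\|\le R$. Hence
$$\sum_i\sigma_i^2\|Pp_i\|^2=\|Pw^*\|^2\le4R^2,$$
and likewise $\sum_i\sigma_i^2\|Qq_i\|^2\le4R^2$. Since $\Pi_{E^\perp}w^*=Pw^*Q$, the numbers $t_i=\sigma_i\|Pp_i\|\|Qq_i\|$ have all three properties. □

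### 3.2. Identification Algorithm

Lee & Wright (2011) safeguard their local phase by adding selected coordinates to the candidate manifold. We instead admit all other directions, subject to a common budget. With $E=E(u)$, define
$$K(u,R,b):=\Big\{x:\ \|\Pi_E(x-u)\|\le R,\ \ \|\Pi_{E^\perp}x\|_{\mathcal A}\le\frac{b^{3/2}}{\omega_0\sqrt\kappa}R\Big\}.$$
For the value of $\eta$ in Algorithm 1, Lemma 2(i) gives
$$\log W_\eta(K(u,R,b))\le d\log(1+9\sqrt\kappa)+9b. \tag{3}$$
Algorithm 2 doubles $b$ until Lemma 1 certifies progress.

**Algorithm 2** Level method with identification.

> **Initialize:** $u=0^+$, $b_0=\lceil d\log\kappa\rceil$, and $R_j=\kappa^{3/2-j}D$ for $j\ge1$.
>
> **For** phases $j=1,2,\dots$, as long as $R_j>\epsilon D$:
>
> 1. Set $b\leftarrow b_0$.
> 2. Set $v\leftarrow u$ and $R\leftarrow R_j$.
> 3. While $R>R_j/\kappa^3$, set $v\leftarrow\mathrm{Reduce}(v,R,K(v,R,b),b)$ and then $R\leftarrow0.9R$.
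> 4. If $4\kappa\|v-v^+\|\le R_{j+1}$, set $u\leftarrow v^+$ and end the phase. Otherwise double $b$ and go to step 2.
>
> **Return** $u$.

**Theorem 2.** *Under the assumptions of Section 2.1, suppose that $w^*$ has at most $s\le\sqrt\kappa$ nonzero magnitudes and that $0<\epsilon\le1/\kappa$. Algorithm 2 returns an $\epsilon D$-accurate point $u$ after*
$$O\Big(dJ\log^2\kappa+(\kappa\omega_0^2s)^{1/3}\min(s,J)^{2/3}\log\kappa\Big)$$
*queries. If every $\sigma_i\ge3\epsilon D$, then setting to zero the magnitudes of $u$ that are at most $\epsilon D$ produces a point of $\mathcal M$.*

*Proof.* By Lemma 1 and the test in step 4, $u$ is $R_j$-accurate at the start of phase $j$. There are $\lceil J+1/2\rceil\le3J$ phases. Call one execution of steps 2–4 an *attempt*. By Lemma 3, (3) and $b\ge b_0$, an attempt uses $O(b\log\kappa)$ queries, whether or not it succeeds.

We first find a value of $b$ that suffices in phase $j$. Say that $\sigma_i$ is *current* in this phase if $\kappa^{-4}R_j\le\sigma_i\le\kappa R_j$, and let $s_j$ be the number of current magnitudes. Define
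$$\rho_{ij}:=\begin{cases}\kappa^3\sigma_i/R_j&\text{if }\sigma_i<\kappa^{-4}R_j,\\ 4R_j/\sigma_i&\text{if }\sigma_i>\kappa R_j,\\ 0&\text{otherwise,}\end{cases}\qquad\quad\tau_j:=2\sqrt{s_j}+\sum_i\rho_{ij}.$$
Let $v$ be $R$-accurate, with $R_j/\kappa^3<R\le R_j$. Lemma 4, with the Cauchy–Schwarz inequality applied to the current magnitudes, gives $\|\Pi_{E(v)^\perp}w^*\|_{\mathcal A}\le\tau_jR$. Therefore $w^*\in K(v,R,b)$ whenever
$$b\ge(\kappa\omega_0^2)^{1/3}\tau_j^{2/3}. \tag{4}$$

Under (4), induction with Lemma 3 shows that step 3 ends with an $(R_j/\kappa^3)$-accurate point. Lemma 1 then gives $4\kappa\|v-v^+\|\le4\kappa^{-5/2}R_j\le R_{j+1}$, so the attempt succeeds. Since $b$ doubles, the number of queries in phase $j$ is
$$O\Big(\big(d\log\kappa+(\kappa\omega_0^2)^{1/3}\tau_j^{2/3}\big)\log\kappa\Big). \tag{5}$$

It remains to sum over the phases. Each magnitude is current in at most six of them. Hence $\sum_js_j\le6s$, and at most $\min(6s,3J)$ of the $s_j$ are nonzero. Hölder's inequality gives
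$$\sum_js_j^{1/3}=O\big(s^{1/3}\min(s,J)^{2/3}\big).$$
For fixed $i$, the nonzero $\rho_{ij}$ form at most two geometric sequences, each with ratio $1/\kappa$ and largest term at most $4/\kappa$. Thus $\sum_{i,j}\rho_{ij}^{2/3}=O(s\kappa^{-2/3})=O(1)$. Subadditivity of $t\mapsto t^{2/3}$ now yields
$$\sum_j\tau_j^{2/3}=O\big(s^{1/3}\min(s,J)^{2/3}\big),$$
and summing (5) proves the query bound.

The last claim holds because corresponding magnitudes of $u$ and $w^*$ differ by at most $\|u-w^*\|\le\epsilon D$. □

No nondegeneracy condition was used, and the query bound does not involve the values $\sigma_i$.

### 3.3. Specification for ℓ₁-regularization

**Corollary 1.** *Under the assumptions of Section 2.1, suppose that $w^*$ has at most $s$ nonzero entries and that $0<\epsilon\le1/\kappa$. Then $O(T\log^2\kappa\,\log^{1/3}n)$ queries suffice to find $u$ with $\|u-w^*\|\le\epsilon D$. They also suffice to find the support and signs of $w^*$ if its nonzeros have magnitude at least $3\epsilon D$.*

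*Proof.* For $s\le\sqrt\kappa$, apply Theorem 2. For larger $s$, use the accelerated method of Beck & Teboulle (2009), whose objective error after $t$ steps from $u$ is at most $2L\|u-w^*\|^2/t^2$. Restarting it every $\lceil4\sqrt\kappa\rceil$ steps halves the accuracy radius each time, for a total of $O(\sqrt\kappa J\log\kappa)$ queries. Thresholding at $\epsilon D$ gives the support and signs. □

## 4. Lower Bound

Fix $\lambda>0$ and $\Psi=\lambda\|\cdot\|_1$. Let $\mathcal P$ be the class of problems (2) for which

- $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
- $\|w^*\|\le D$, and $w^*$ has at most $s$ nonzeros, each of magnitude at least $3\epsilon D$;
- $w^*$ is nondegenerate, meaning that $0$ is in the relative interior of $\partial\phi(w^*)$. No margin is prescribed.

We allow any *local oracle*, meaning one that gives the same answer for two functions that agree near the query point. Such an oracle may return Hessians where they exist, so the bound also covers methods with a Newton phase.

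**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds whenever $s,\kappa\ge C_0$, $0<\epsilon\le\kappa^{-2}$ and $n\ge\bar s\kappa^{1/3}$. A randomized algorithm with a local oracle that outputs the support of $w^*$ with probability at least $1/2$ on every problem in $\mathcal P$ needs $\Omega(T)$ queries in the worst case. The same is true for finding a point within $\epsilon D$ of $w^*$.*

We first hide one index set at one scale. We then chain several such *stages* so that they must be solved in order.

### 4.1. One Stage

Fix integers $k$ and $m$ with
$$k\ge8,\qquad m\ge\max(2k,512),\qquad 5\cdot10^6m^3\le\kappa k, \tag{6}$$
and set
$$p=\frac km,\qquad\beta=\frac p{100},\qquad\delta=\frac\beta m,\qquad\nu=\frac\beta{100k}.$$
Condition (6) implies $\kappa\ge10^7m^2$, and hence $1/\kappa\le\beta/(100\sqrt k)$.

Let $B$ be a block of $m$ coordinates. Draw independent labels $Z_i$, $i\in B$, each equal to $\infty$ with probability $p$ and otherwise uniform on $\{1,\dots,m\}$. Let $S=\{i:Z_i=\infty\}$. We condition the labels on the event $k/2\le|S|\le2k$, which has probability at least $1/2$ by Chebyshev's inequality. For $y\in\mathbb R^n$, define
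$$h^0(y):=\max\Big\{\|y\|-2\sqrt k,\ \ \frac p2-\frac1m\sum_{i\in B}y_i,\ \ \max_{i\in B}y_i-1\Big\},$$
$$h(y):=\max\Big\{h^0(y),\ \max_{i\in B\setminus S}(y_i-\delta Z_i)\Big\},\qquad A(y):=\min_z\Big\{h(z)+\frac2\delta\|z-y\|^2\Big\}.$$

The function $h$ is convex and $1$-Lipschitz, with $h(\mathbf 1_S)\le0$. Its Moreau envelope $A$ is convex and $1$-Lipschitz, has a $(4/\delta)$-Lipschitz gradient, and satisfies $h-\delta/8\le A\le h$. We say that $y$ *opens* the stage if $h(y)<8\beta$.

**Lemma 5.** *Suppose that a procedure chooses at most $t$ points adaptively, and after each choice learns $A$ on the ball of radius $\delta/4$ about that point. The probability that one of the points opens the stage is at most $64t/m$.*

*Proof.* See Appendix. □

### 4.2. Chaining the Stages

Take $N$ independent stages, $2\le N\le J$, with blocks $B_j$, sets $S_j$, and functions $h_j$ and $A_j$. The blocks may overlap, except that $B_N$ is disjoint from the others. Define
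$$r_j=\kappa^{1-j},\qquad a_1=0,\qquad a_{j+1}=a_j+r_j\mathbf 1_{S_j},\qquad y_j(x)=(x-a_j)/r_j.$$
Put $x^*=a_{N+1}$, whose support is $S^*=\bigcup_jS_j$, and put $y_j^*=y_j(x^*)$. Summing geometric series gives
$$\|y_j^*\|\le2\sqrt k,\qquad\|y_j^*-\mathbf 1_{S_j}\|\le2\sqrt k/\kappa\le\beta/50. \tag{7}$$

We join the stages with a smoothed maximum. Let $M(a,b)=\max(a,b)$ if $|a-b|\ge\beta$, and otherwise let
$$M(a,b)=\frac{a+b}2+\frac{(a-b)^2+\beta^2}{4\beta}.$$
This function is convex and satisfies $M(a+c,b+c)=M(a,b)+c$. Its partial derivatives are nonnegative, sum to one, and are $1/(2\beta)$-Lipschitz functions of $a-b$.

Fix $0<\gamma\le r_{N+1}/\sqrt n$ and define, for $j=N,\dots,1$,
$$f_{N+1}(x):=\frac\nu2\|x-x^*\|^2+\gamma\sum_{i\notin S^*}x_i,$$
$$Q_j(x):=\frac\nu2\|x-a_j\|^2+r_j^2\big(A_j(y_j(x))-4\beta\big),\qquad f_j:=r_j^2\,M\big(Q_j/r_j^2,\ f_{j+1}/r_j^2\big).$$

**Lemma 6.** *The following hold for $j=1,\dots,N$.*

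*(i) If $\|y_j(x)-y_j^*\|\le\beta$, then $f_j=f_{j+1}$ near $x$.*

*(ii) If $y_j(x)$ does not open stage $j$, then $f_j=Q_j$ near $x$.*

*Moreover, $f_1$ is $\nu$-strongly convex and has a $\kappa\nu$-Lipschitz gradient.*

*Proof.* We use downward induction, with the additional claims that $f_j(x^*)=0$ and that $f_j-\frac\nu2\|\cdot-a_j\|^2$ is convex and $r_j$-Lipschitz. Both hold for $j=N+1$.

Assume them for $j+1$. In the variable $y=y_j(x)$, put
$$G(y):=r_j^{-2}\Big(f_{j+1}(x)-\frac\nu2\|x-a_j\|^2\Big).$$
Then $G$ is convex, with Lipschitz constant at most
$$1/\kappa+\nu\sqrt{2k}\ \le\ \chi:=3\beta/(100\sqrt k).$$
By (7), $-\beta/50\le G(y_j^*)\le0$. Furthermore,
$$f_j(x)-\frac\nu2\|x-a_j\|^2=r_j^2\,M\big(A_j(y)-4\beta,\ G(y)\big),$$
which is convex and $r_j$-Lipschitz in $x$. Write
$$e_j(x):=\big(Q_j(x)-f_{j+1}(x)\big)/r_j^2=A_j(y)-4\beta-G(y).$$

If $\|y-y_j^*\|\le\beta$, then (7) and $h_j(\mathbf 1_{S_j})\le0$ give $A_j(y)\le1.02\beta$. Also $-G(y)\le\beta/50+\chi\beta\le0.05\beta$. Hence
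$$e_j(x)<-2\beta. \tag{8}$$
This proves (i), and with it $f_j(x^*)=0$.

If $h_j(y)\ge8\beta$, we use $\|y-y_j^*\|\le h_j(y)+4\sqrt k$ to get $G(y)\le0.03h_j(y)+0.12\beta$. Then
$$e_j(x)\ge0.97h_j(y)-\delta/8-4.12\beta>3\beta.$$
This proves (ii) and completes the induction. In particular, $f_1$ is $\nu$-strongly convex.

For smoothness, fix $x$ and let $j$ be the first index with $e_j(x)\ge-\beta$. If there is none, then $f_1=f_{N+1}$ near $x$. Otherwise $f_1=f_j$ near $x$, and (8) shows that $\|y_j(x)-y_j^*\|>\beta$. If $j<N$, it follows that
$$\|y_{j+1}(x)\|\ge\kappa\beta-2\sqrt k\ge98\sqrt k.$$
This point does not open stage $j+1$, so $f_{j+1}=Q_{j+1}$ near $x$ by (ii).

For any $j\le N$, then, $f_1$ is locally a single smoothed maximum of two functions with $(\nu+4/\delta)$-Lipschitz gradients. These gradients differ by at most $(1+\chi)r_j\le2r_j$. The local Lipschitz constant of $\nabla f_1$ is therefore at most
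$$\nu+\frac4\delta+\frac{(2r_j)^2}{2\beta r_j^2}\le\frac{5m}\beta=5\cdot10^6\,\frac{m^3}k\,\nu\le\kappa\nu.$$
Since this holds near every point, it holds globally. □

We now set $\vartheta=D/(2\sqrt k)$ and define the loss
$$f(w):=\frac{\mu\vartheta^2}\nu f_1(w/\vartheta)-\lambda\sum_{i=1}^nw_i, \tag{9}$$
taking $\gamma$ small enough that $\mu\vartheta\gamma/\nu<\lambda$. This loss is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

By Lemma 6(i), $f_1=f_{N+1}$ near $x^*$. The entries of $-\nabla f(\vartheta x^*)$ therefore equal $\lambda$ on $S^*$ and lie in $(0,\lambda)$ elsewhere. Since $x^*\ge0$, the solution of (2) is $w^*=\vartheta x^*$, and it is nondegenerate. Its norm is at most $D$ by (7). Its nonzeros are at least $\vartheta\kappa^{1-N}\ge3\kappa^{-N}D\ge3\epsilon D$. Hence (9) defines a problem in $\mathcal P$ whenever $|S^*|\le s$.

### 4.3. Counting Queries

**Lemma 7.** *An algorithm that makes fewer than $Nm/4096$ local queries to the random loss (9) outputs $S^*$ with probability less than $1/2$.*

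*Proof.* Fix the random seed of the algorithm, and regard its queries as points $x=w/\vartheta$. We keep an index $j$, initially $1$. Each query is presented to stage $j$ as $y_j(x)$. If it opens that stage, we increase $j$ and present the same query to the next stage, and so on. The query is charged to the stage that it fails to open, if there is one.

By Lemma 6(ii), the answer to a query charged to stage $j$ is determined by the labels of the earlier stages and by $A_j$ near $y_j(x)$. In particular, the run up to the moment when stage $j$ is reached depends only on earlier labels. Given those labels, the points presented to stage $j$ form a procedure as in Lemma 5.

Put $t=\lfloor m/512\rfloor$. Call a stage *short* if it is opened by one of the first $t$ points presented to it. Each stage is short with probability at most $1/8$. An opened stage that is not short has been charged at least $t$ queries.

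The algorithm makes fewer than $Nm/4096\le(N-1)t/2$ queries. It can therefore reach stage $N$ only if more than half of the first $N-1$ stages are short. By Markov's inequality, this has probability at most $1/4$.

If stage $N$ is not reached, the output is determined by labels independent of $S_N=S^*\cap B_N$. Since $p\le1/2$, any particular value of $S_N$ has probability at most $2(1-p)^m\le2e^{-k}<1/8$. The total success probability is thus below $3/8$. □

*Proof of Theorem 3.* Replace $s$ by $\min(s,\lfloor10^{-4}\sqrt\kappa\rfloor)$. This can only shrink $\mathcal P$, and it changes $T$ by at most a constant factor. For large $C_0$ we then have $2048\le s\le10^{-4}\sqrt\kappa$. We apply Lemma 7 twice.

First take
$$k=\lfloor s/4\rfloor,\qquad m=2k,\qquad N=\lfloor J\rfloor,\qquad B_1=\dots=B_{N-1}.$$
Condition (6) holds, and $S^*$ lies in a known set of $2m\le s$ coordinates. Lemma 7 gives the bound $\Omega(sJ)$.

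Next take pairwise disjoint blocks, with
$$N=\min\big(\lfloor J\rfloor,\lfloor s/16\rfloor\big),\qquad k=\Big\lfloor\frac s{2N}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{\kappa k}{5\cdot10^6}\Big)^{1/3}\Big\rfloor.$$
Here $8\le k\le s$. The inequalities $\kappa\ge10^8s^2$ and $s\ge2048$ give $m\ge\max(2k,512)$, so (6) holds. The blocks occupy $Nm\le s\kappa^{1/3}\le n$ coordinates, and $|S^*|\le2kN\le s$. Lemma 7 gives the bound
$$\Omega(Nm)=\Omega\big((\kappa s)^{1/3}\min(s,J)^{2/3}\big).$$

The larger of the two bounds is $\Omega(T)$. Finally, on $\mathcal P$, a point within $\epsilon D$ of $w^*$ reveals the support by thresholding, so the bound also applies to finding such a point. □

## 5. Conclusion

For strongly convex $\ell_1$-regularized problems in the range of Theorem 3, identification and optimization have the same query complexity (1), up to logarithmic factors. When $s\le\sqrt\kappa$, this is the cost of an $s$-dimensional problem plus at most $s\kappa^{1/3}$ queries for finding the manifold. The division of work envisaged by two-phase methods is thus attainable without nondegeneracy.

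Our algorithm uses exact queries and computes means of log-concave densities, and we make no claim about its arithmetic cost. Whether a method with cheap iterations attains (1) is not settled here. Neither is the tightness of Theorem 2 for groups and matrices.

## Appendix: Proof of Lemma 5

We prove the bound $32t/m$ for independent, unconditioned labels. Conditioning on the size of $S$ at most doubles it. We may fix the random seed of the procedure.

**Simulation by probes.** A *probe* $(i,l)\in B\times\{1,\dots,m\}$ asks whether $Z_i=l$. A positive answer is a *hit*, and a coordinate is *alive* until it is hit. Given a point $y$, let $H$ be the maximum of $h^0(y)$ and the values $y_i-\delta Z_i$ of all coordinates hit so far. We update $H$ after each hit.

Scan the pairs $(i,l)$ in decreasing order of the value $y_i-\delta l$, stopping at the first value that is at most $H-\delta$. Probe each earlier pair, unless it has been probed before or its coordinate is no longer alive.

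At the end of the scan, $H=h(y)$, and every affine piece $z\mapsto z_i-\delta Z_i$ that is still unknown has value at most $h(y)-\delta$ at $y$. All pieces are $1$-Lipschitz, so the unknown ones do not affect $h$ within distance $\delta/2$ of $y$. The minimizer in the definition of $A(y')$ lies within $\delta/4$ of $y'$. The probes therefore determine $A$ within distance $\delta/4$ of $y$, and they simulate the procedure.

**Expected number of hits.** Suppose that an alive coordinate $i$ has received $n_i$ probes. The prior probability that they all miss is $q_i=1-(1-p)n_i/m$. Given the history, any specified unprobed pair of this coordinate is a hit with probability $(1-p)/(mq_i)$. It follows that
$$Y:=\sum_{i\text{ alive}}\frac1{q_i}$$
is a martingale along the sequence of probes, starting from $m$. There are at most $m^2$ probes, so $\mathbb EY=m$ at every stopping time.

Suppose that the first hit of a scan has value $v$. All later probes of that scan have values in $(v-\delta,v]$, and each coordinate has at most one pair in this interval. Given the history at the first hit, the expected number of further hits in the scan is thus at most $Y/m$. Each scan therefore has at most two hits in expectation, and the total number $X$ of hits satisfies $\mathbb EX\le2t$.

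**Coordinates found in $S$.** Let $F$ be the number of coordinates for which all $m$ probes have been made and have missed. These have $q_i=p$, and every other alive coordinate has $q_i\le1$. At the end of the procedure,
$$Y\ge m-X+F(1/p-1).$$
Taking expectations and using $p\le1/2$, we obtain $\mathbb EF\le4tp$.

**Opening the stage.** Suppose that a chosen point satisfies $h(y)<8\beta$, and let $I=\{i\in B:y_i\ge9\beta\}$. Every pair $(i,l)$ with $i\in I$ has value at least $8\beta>h(y)$. Each such pair is a miss and has been probed by the end of the scan. Hence $F\ge|I|$.

The inequality $h^0(y)<8\beta$ gives $y_i\le2$ for all $i\in B$, and
$$\frac p2-8\beta<\frac1m\sum_{i\in B}y_i\le9\beta+\frac{2|I|}m.$$
Since $\beta=p/100$, we get $|I|>k/8$. By Markov's inequality, the stage is opened with probability at most $4tp/(k/8)=32t/m$. □
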